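\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Limits of Acceleration for Generalized Conditional Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal linear rate for minimizing $F+T$ when $F$ is known and the strongly convex regularizer $T$ is accessed through a local oracle for its conjugate, as in generalized conditional gradient methods. Let $\kappa$ be the condition number of $F$ and $L$ the relative-smoothness constant of the dual. For $L$ above an absolute constant and polynomially small $\varepsilon$, the worst-case number of oracle calls is $\Theta(\min\{L,\sqrt{\kappa L}\}\log(1/\varepsilon))$. The lower bound covers randomized methods with access to derivatives of all orders. It uses one specially constructed $F$ for each pair $(L,\kappa)$, in a dimension polynomial in $L$ and independent of $\varepsilon$, and it also bounds the asymptotic rate. Thus the local acceleration recently proved by Chen and Xu cannot be made global, and it fails even asymptotically without regularity at the minimizer. With the same $F$, instances that are smooth near the minimizer and have local relative curvature at most $3$ force an arbitrarily long initial phase. Conversely, their method, with a sufficiently large curvature cap, asymptotically needs only $O(\sqrt L)$ calls per digit whenever $F$ is twice differentiable at the minimizer. The obstruction to asymptotic acceleration is therefore confined to a null set determined by $F$.
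\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{intro:problem}
\min_{x\in\R^m}\ F(x)+T(x),
\end{equation}
in which the strongly convex regularizer $T$ is accessed through its conjugate $T^*$. The generalized conditional gradient (GCG) method \cite{BLM} moves from $x$ toward the oracle point $\nabla T^*(-\nabla F(x))$. This is mirror descent for the dual objective $f$ with mirror function $h$ \cite{Bach}, where
\begin{equation}\label{intro:dual}
f(v):=h(v)+T^*(v),\qquad h(v):=F^*(-v).
\end{equation}
If the Bregman divergences satisfy $D_f\leq LD_h$, each digit of accuracy costs $O(L)$ oracle calls \cite{LFN}.

Chen and Xu \cite{CX} accelerate this iteration by an adaptive Hessian-driven Nesterov method, called AHNAG. They assume that $F$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient and prove two rates. The global rate is linear but not accelerated. The local rate requires $F$ and $T^*$ to be $C^2$ near the solution. After an initial phase of unspecified length, a digit then costs $O(\sqrt{L_\star})$ iterations, where $L_\star\leq L$ is the relative curvature at the solution. In their applications $F$ is explicit and cheap, so cost is measured in calls to $T^*$.

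We ask how much of the gap between these two rates can be closed in this cost model. The answer is governed by
\begin{equation}\label{intro:M}
M:=\min\{L,\sqrt{\kappa L}\},\qquad \kappa:=\Lambda/\mu.
\end{equation}
The better of GCG and Nesterov's method on the dual needs $O(M)$ calls per digit. We show that no method improves on this order. For every sufficiently large $L$ and every $\kappa\geq1$, Theorem~\ref{thm:lower} gives one function $F$, in dimension $O(M^5\log^3M)$, and a random regularizer with the following property. Any method that knows $F$ and has made $k$ local queries to $T^*$ produces a point $x_k$ with
$$
\|x_k-x^\star\|\geq L^{-21}e^{-Ck/M}\|x^\star\|\qquad\text{for all }k\geq0,
$$
with probability at least $1/2$. Here $C$ is an absolute constant. Moreover, $\liminf_k\|x_k-x^\star\|^{1/k}\geq e^{-C/M}$ almost surely. When $\kappa\geq L$, plain GCG thus has the optimal order, globally and asymptotically.

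Smoothness near the solution removes the asymptotic obstruction but gives no control of the initial phase. With the same $F$, the lower bound holds up to any prescribed horizon on instances that are $C^\infty$ near the solution and have $L_\star\leq3$ (Corollary~\ref{cor:phase}). In the other direction, Theorem~\ref{thm:ae} shows that AHNAG, with a sufficiently large curvature cap, asymptotically needs $O(\sqrt L)$ calls per digit as soon as $\nabla F$ is differentiable at the single point $x^\star$. No second derivative of $T^*$ is needed. This covers every minimizer outside a null set that depends only on $F$, and the lower bound shows that the exceptional set cannot be removed.

The closest earlier results concern sublinear rates. Dragomir, Taylor, d'Aspremont, and Bolte \cite{DTdB} proved that $O(1/k)$ is optimal under relative smoothness for span-type methods. Their mirror function contains the hard objective as a summand and is itself accessible only through an oracle. Aguirre and Ostrovskii \cite{AO} obtained an $\Omega(1/k)$ bound for deterministic methods and a known mirror function, the entropy. In both works the dimension grows with the horizon, and the bound does not track a condition number of the mirror function. Accelerated Bregman methods pay for the variation of that function through a triangle-scaling gain \cite{HRX}, a compatibility constant \cite{XC}, or a distortion factor \cite{Scieur}. Our bound identifies the unavoidable price in terms of $\kappa$: it is $\sqrt\kappa$, until acceleration is lost altogether. For bounded $\kappa$ we recover the classical order $\sqrt L$ \cite{NY,Nesterov}.

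Several ingredients of the proof are standard. Chains with geometrically decaying minimizers and nested localization in fixed dimension go back to \cite{NY,Nesterov}. Random hidden directions are used as in \cite{WS}, and the idea of placing the hard function inside the mirror function is from \cite{DTdB}. The new step is to place the curvature of \emph{all} hidden chains inside one mirror function, at a cost in $\kappa$ that does not depend on their number. Knowing $F$ then reveals nothing about the chain.

Section~\ref{sec:model} defines the model and records the upper bound. Section~\ref{sec:stage} constructs one stage of the hard problem. Section~\ref{sec:complexity} nests the stages and proves the lower bounds. Section~\ref{sec:ae} proves acceleration outside a null set, and Section~\ref{sec:conclusion} lists open questions.

\section{Regularized problems and oracle methods}\label{sec:model}
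Norms are Euclidean, $B(a,t)$ is an open ball, and $D_\psi(u,v):=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. For functions with locally Lipschitz gradients, Hessian inequalities are understood almost everywhere. They are equivalent to convexity of the corresponding differences.

\subsection{The problem class}
Let $\cC_m(L,\kappa)$ consist of the pairs $(F,T)$ of finite functions on $\R^m$ such that $T$ is strongly convex, $F$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient for some $\Lambda/\mu\leq\kappa$, and $D_f\leq LD_h$ everywhere. With $\varphi:=T^*$, the last condition reads
\begin{equation}\label{eq:relative}
\nabla^2\varphi\preceq(L-1)\nabla^2h.
\end{equation}
These pairs satisfy Assumption~(A) of \cite[Section~4.2]{CX}, with all bounds valid on the whole space. The minimizers of \eqref{intro:problem} and \eqref{intro:dual} are related by $v^\star=-\nabla F(x^\star)$ and $x^\star=-\nabla h(v^\star)=\nabla\varphi(v^\star)$. Following \cite{CX}, we write
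$$
\cE(y,v):=F(y)+T(y)+f(v),\qquad
L_\star:=1+\lambda_{\max}\bigl(\nabla^2F(x^\star)\nabla^2\varphi(v^\star)\bigr).
$$
The energy $\cE$ is the sum of the primal and dual objective gaps. The curvature $L_\star$ is defined when the two Hessians exist.

\subsection{Oracle methods}
An \emph{oracle method} knows $F$, $L$, and $\kappa$ and has unlimited computing power. A call at any point $v\in\R^m$ returns the germ of $\varphi$ at $v$. This means that functions agreeing near $v$ give the same answer, which includes the value and every derivative that exists at $v$. After $k$ calls the method outputs a point $x_k$. Queries and outputs are arbitrary measurable functions of the earlier answers and of a random seed independent of the instance.

The model contains GCG, AHNAG, their backtracking searches, and Newton-type methods for the dual. It does not provide values or proximal maps of $T$.

\subsection{The known upper bound}
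\begin{proposition}[The better of two classical methods]\label{prop:upper}
On $\cC_m(L,\kappa)$, a deterministic oracle method started at any $x_0$ achieves
$$
\|x_k-x^\star\|^2\leq2\kappa^3L\,(1-1/M)^k\|x_0-x^\star\|^2.
$$
\end{proposition}
\begin{proof}
If $M=L$, use GCG with step $1/L$. It satisfies $D_F(x_k,x^\star)\leq(1-1/L)^kD_F(x_0,x^\star)$; see \cite{LFN} or \cite[Lemma~2.2]{CX}. Passing to squared norms costs a factor $\kappa$.

Otherwise, note that $f$ is $\Lambda^{-1}$-strongly convex with $(L/\mu)$-Lipschitz gradient. Nesterov's method \cite[Section~2.2]{Nesterov}, started at $v_0=-\nabla F(x_0)$, gives
$$
\|v_k-v^\star\|^2\leq2\kappa L\bigl(1-1/\sqrt{\kappa L}\bigr)^k\|v_0-v^\star\|^2.
$$
Passing to $x_k=-\nabla h(v_k)$ costs a factor $\kappa^2$.
\end{proof}

\section{One mirror function for all hidden chains}\label{sec:stage}
A hard regularizer will be a chain of links, each joining two hidden basis vectors. A link has large curvature only near one ray. Rays of different links are separated by a fixed angle, so a single function can carry the curvature of all of them.

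Throughout, $N$ is a real number larger than a suitable absolute constant, and
$$
\delta:=1/N,\qquad q:=1-\delta,\qquad\eta:=\delta/16.
$$
Let $E$ be the standard basis of $\R^d$. The constants $C,K_0,K_1,K$ are absolute; in particular, they do not depend on $d$ or $N$.

\subsection{Truncated cones}
We first work on the half-space of points $Z\in\R^{2d+1}$ whose last coordinate $Z_0$ is positive. For $\pi=(e,e')\in E^2$, set
$$
\nu_\pi:=\frac{(e,e',0)}{\sqrt2},\qquad c_\pi(Z):=\frac{\langle Z,\nu_\pi\rangle}{\|Z\|},\qquad
\Phi_\pi(Z):=\max\{\langle Y,Z\rangle:\ \|Y\|\leq1,\ \langle Y,\nu_\pi\rangle\leq\eta\}.
$$
The function $\Phi_\pi$ is convex and $1$-Lipschitz. Explicitly, $\Phi_\pi=\|Z\|\vartheta(c_\pi)$, where
\begin{equation}\label{eq:profile}
\vartheta(c)=\begin{cases}1,&c\leq\eta,\\ \eta c+\sqrt{1-\eta^2}\sqrt{1-c^2},&c\geq\eta.\end{cases}
\end{equation}
The profile $\vartheta$ is $C^1$ at $c=\eta$. Thus $\Phi_\pi$ has a locally Lipschitz gradient on the half-space. It is smooth off the cone $c_\pi=\eta$, which meets each slice $Z_0=\mathrm{const}$ in a null set.

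Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0.9]$ and equals $1$ on $[0.95,\infty)$. Define
$$
G:=\sum_{\pi\in E^2}\chi(c_\pi)\Phi_\pi.
$$
This function is $C^\infty$ on the half-space. For $\pi\neq\pi'$ we have $\|\nu_\pi+\nu_{\pi'}\|\leq\sqrt3<1.8$. Hence
\begin{equation}\label{eq:separation}
\text{at each point, at most one pair $\pi$ has }c_\pi\geq0.9.
\end{equation}

\begin{lemma}[A common curvature bound]\label{lem:cones}
There is $K_0\geq1$ such that, on the half-space and for every $\pi$, the functions $K_0\|Z\|+G$ and $K_0\|Z\|+G-\Phi_\pi$ are convex. Moreover,
$$
\|\nabla G\|\leq K_0,\qquad\nabla^2G\preceq\frac{K_0}{Z_0}I,\qquad\nabla^2\Phi_\pi\preceq\frac1{Z_0}I,
$$
and $\nabla^2\Phi_\pi\preceq K_0\|Z\|^{-1}I$ where $c_\pi<0.96$.
\end{lemma}
\begin{proof}
Let $\Pi:=I-ZZ^\top/\|Z\|^2$, so that $\nabla^2\|Z\|=\Pi/\|Z\|$. For a scalar profile $\zeta$, the gradient and Hessian of $\|Z\|\zeta(c_\pi)$ are
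$$
\zeta\frac Z{\|Z\|}+\zeta'\,\Pi\nu_\pi,\qquad
\frac1{\|Z\|}\Bigl[(\zeta-c_\pi\zeta')\Pi+\zeta''\,(\Pi\nu_\pi)(\Pi\nu_\pi)^\top\Bigr].
$$
On $[-1,0.96]$, the profiles $\vartheta$ and $\chi\vartheta$ and their first two derivatives are bounded by an absolute constant. We can therefore choose $K_0$ so that, where $c_\pi<0.96$, both $\Phi_\pi$ and $\chi(c_\pi)\Phi_\pi$ have gradient of norm at most $K_0$ and Hessian between $\pm\frac12K_0\Pi/\|Z\|$.

The bound $\nabla^2\Phi_\pi\preceq I/Z_0$ is clear where $\Phi_\pi=\|Z\|$. Elsewhere $\Phi_\pi=\eta\langle Z,\nu_\pi\rangle+\sqrt{1-\eta^2}\|Z_\perp\|$, with $Z_\perp$ the component orthogonal to $\nu_\pi$. The bound then follows from $\|Z_\perp\|\geq Z_0$.

Consider a point at which all cosines are below $0.96$. By \eqref{eq:separation}, at most one term of $G$ is nonzero nearby, so the assertions about $G$ hold there by the choice of $K_0$. Near any other point, $G=\Phi_{\pi'}$ for one pair $\pi'$, and this function is convex and obeys the stated bounds. If $\pi'=\pi$, then $G-\Phi_\pi=0$. If $\pi'\neq\pi$, then $c_\pi<0.9$ and $\nabla^2\Phi_\pi\preceq K_0\nabla^2\|Z\|$.
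\end{proof}

\subsection{Links}
We restrict these functions to the slice $Z_0=\delta$ and make each of them affine near one point. The affine region will hold the next stage of the construction.

\begin{lemma}[Flattening]\label{lem:flatten}
Let $\psi$ be convex on $\R^{2d}$ with $2N$-Lipschitz gradient. Suppose that $\psi$ is $C^\infty$ on $B(a,\delta)$ and satisfies $\nabla^2\psi\succeq\delta^3I/128$ there. Then there is $\Gamma\in C^\infty$, vanishing outside $B(a,\delta/2)$, such that
$$
\|\nabla\Gamma\|\leq1,\qquad0\preceq\nabla^2(\psi+\Gamma)\preceq K_1NI,\qquad
\nabla(\psi+\Gamma)=\nabla\psi(a)\ \text{ on }B(a,\delta^4).
$$
\end{lemma}
\begin{proof}
Fix a smooth convex $\Xi$ with $\Xi=0$ on $[1,\infty)$ and $\Xi'=-1$ on $(-\infty,1/2]$. Put $D:=D_\psi(\cdot,a)$ and $\Gamma:=\delta^6\Xi(D/\delta^6)$. The function $D$ is nondecreasing along rays from $a$. Hence $D\geq\delta^5/1024\geq\delta^6$ outside $B(a,\delta/2)$, and $\Gamma$ vanishes there. Inside this ball, $\|\nabla\Gamma\|\leq\|\nabla D\|\leq1$. Next,
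$$
\nabla^2(\psi+\Gamma)=(1+\Xi')\nabla^2\psi+\delta^{-6}\Xi''\,\nabla D\nabla D^\top.
$$
Both terms are positive semidefinite. Where $\Xi''\neq0$ we have $\|\nabla D\|^2\leq4ND\leq4N\delta^6$, so $K_1=2+4\max\Xi''$ suffices. On $B(a,\delta^4)$ we have $D\leq\delta^7\leq\delta^6/2$, and therefore $\nabla\Gamma=-\nabla D$.
\end{proof}

For $z\in\R^{2d}$ and $\pi=(e,e')$, write $\sigma(z):=\|(z,\delta)\|$ and $z_\pi:=(e,qe')$.

\begin{lemma}[Links and their majorant]\label{lem:links}
There are $K\geq1$ and convex functions $A\in C^\infty(\R^{2d})$ and $\Psi_\pi\in C^{1,1}(\R^{2d})$, $\pi=(e,e')\in E^2$, with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item The quantities $|A(0)|$, $|\Psi_\pi(0)|$, $\|\nabla A\|$, and $\|\nabla\Psi_\pi\|$ are at most $K$. Also $\nabla A(0)=0$, and
$$
\nabla^2A\preceq KNI,\qquad\nabla^2\Psi_\pi\preceq\nabla^2A+KI.
$$
\item If $z=(z',z'')$ satisfies $\langle z',e\rangle\leq\eta\|z'\|$ and $\langle z'',e'\rangle\leq\eta\|z''\|$, then $\Psi_\pi=(1+\eta)\sigma$ near $z$.
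\item On $B(z_\pi,\delta^4)$, we have $\nabla\Psi_\pi=(\gamma_1e,\gamma_2e')$ and $\nabla A=(\beta_1e,\beta_2e')$. The four coefficients are constants independent of $\pi$, and
$$
\tau:=-(\gamma_1+\gamma_2/q)\in[\delta/5,\delta],\qquad\beta:=\beta_1+\beta_2/q\in[-K,K].
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\psi_\pi:=\Phi_\pi(\cdot,\delta)+\eta\sigma$ and $A_0:=G(\cdot,\delta)+(K_0+\eta)\sigma$. The balls $U_\pi:=B(z_\pi,\delta)$ are disjoint. On $U_\pi$ we have $\|(z,\delta)-\sqrt2\nu_\pi\|\leq3\delta$, and so
$$
c_\pi>0.95,\qquad1\leq\sigma\leq2,\qquad A_0=K_0\sigma+\psi_\pi,\qquad
\nabla^2\sigma\succeq\frac{\delta^2}{\sigma^3}I\succeq\frac{\delta^2}8I.
$$
Both $\psi_\pi$ and $\sigma$ therefore satisfy the hypotheses of Lemma~\ref{lem:flatten} at $a=z_\pi$. Call the respective corrections $\Gamma_\pi$ and $\Gamma'_\pi$, and define
$$
\Psi_\pi:=\psi_\pi+\Gamma_\pi,\qquad A:=A_0+\sum_\pi(\Gamma_\pi+K_0\Gamma'_\pi).
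$$

Away from the supports of the corrections, Lemma~\ref{lem:cones} gives $0\preceq\nabla^2\Psi_\pi\preceq\nabla^2A$. On $U_{\pi'}$, the function $A=K_0(\sigma+\Gamma'_{\pi'})+\Psi_{\pi'}$ is a sum of two convex functions. If $\pi'=\pi$, this again gives $\nabla^2\Psi_\pi\preceq\nabla^2A$. If $\pi'\neq\pi$, then $c_\pi<0.9$ and $\sigma\geq1$, so $\nabla^2\Psi_\pi=\nabla^2\psi_\pi\preceq(K_0+1)I$. The other bounds in (i) follow directly from Lemmas~\ref{lem:cones} and~\ref{lem:flatten} and from $A=(K_0+\eta)\sigma$, $\Psi_\pi=(1+\eta)\sigma$ near $0$.

Under the hypothesis of (ii),
$$
\langle(z,\delta),\nu_\pi\rangle\leq\eta\frac{\|z'\|+\|z''\|}{\sqrt2}\leq\eta\|z\|<\eta\sigma(z).
$$
Thus $c_\pi<\eta$ near $z$. There $\Gamma_\pi=0$, and \eqref{eq:profile} proves (ii).

For (iii), the component of $(z_\pi,\delta)$ orthogonal to $\nu_\pi$ is $\frac\delta2(e,-e',2)$. With $s_0:=\sqrt{(1-\eta^2)/6}$ and $\sigma_0:=\sqrt{1+q^2+\delta^2}$, we obtain
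$$
\nabla\sigma(z_\pi)=\frac{(e,qe')}{\sigma_0},\qquad
\nabla\psi_\pi(z_\pi)=\frac\eta{\sqrt2}(e,e')+s_0(e,-e')+\frac\eta{\sigma_0}(e,qe').
$$
Flattening extends these gradients to $B(z_\pi,\delta^4)$. Consequently,
$$
\tau=\frac{s_0\delta}q-\frac{\eta(1+q)}{\sqrt2q}-\frac{2\eta}{\sigma_0},\qquad\beta=\frac{2K_0}{\sigma_0}-\tau.
$$
As $N\to\infty$, the ratio $\tau/\delta$ tends to $1/\sqrt6-\sqrt2/8=0.231\ldots$, which proves (iii).
\end{proof}

\subsection{One stage}
Given $L$ and $\kappa$, we now fix
\begin{equation}\label{eq:parameters}
N:=\frac M{120K},\qquad n:=\lceil N\log N\rceil,\qquad d:=\lceil12n^2/\eta^2\rceil,\qquad m:=nd.
\end{equation}
Since $M\geq\sqrt L$, the number $N$ is large whenever $L$ is. We have $m=O(M^5\log^3M)$ and $q^n\geq N^{-2}$.

Write $u\in\R^m$ in blocks $u_1,\ldots,u_n\in\R^d$. A \emph{label} is a sequence $p=(p_1,\ldots,p_n)\in E^n$, and its \emph{target} is $a_p:=(qp_1,q^2p_2,\ldots,q^np_n)$. Then
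\begin{equation}\label{eq:targets}
1/2\leq\|a_p\|\leq\sqrt N,\qquad\|a_p-a_{p'}\|\geq N^{-2}\quad(p\neq p').
\end{equation}
Define the chains
$$
\cA(u):=\sum_{i=1}^{n-1}q^{2i}A\bigl(q^{-i}(u_i,u_{i+1})\bigr),\qquad
\cS_p(u):=\sum_{i=1}^{n-1}q^{2i}\Psi_{(p_i,p_{i+1})}\bigl(q^{-i}(u_i,u_{i+1})\bigr).
$$
The first does not depend on the label. Each block occurs in at most two links, so
\begin{equation}\label{eq:chain-hessians}
0\preceq\nabla^2\cA\preceq2KNI,\qquad0\preceq\nabla^2\cS_p\preceq\nabla^2\cA+2KI.
\end{equation}
Choose the weights
$$
b:=\begin{cases}25N/L,&\kappa\geq4,\\0,&\kappa<4,\end{cases}\qquad W:=\frac{2+b\beta}\tau.
$$
Then $b\leq1/(4K)$, and hence $0<W\leq12N$.

By Lemma~\ref{lem:links}(iii), both chains are affine on $B(a_p,N^{-6})$. For $1<i<n$, the $i$th blocks of their gradients there are $\beta q^ip_i$ and $-\tau q^ip_i$. The vector
$$
l_p:=-2a_p-b\nabla\cA(a_p)-W\nabla\cS_p(a_p)
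$$
therefore vanishes except in its first and last blocks. It depends only on $p_1$ and $p_n$, and $\|l_p\|\leq CN$.

Finally, let $\theta:\R^m\to[0,1]$ be a smooth radial cutoff, equal to $1$ for $\|u\|\leq N^2/4$ and to $0$ for $\|u\|\geq N^2/2$. We may take $\|\nabla\theta\|\leq CN^{-2}$ and $\|\nabla^2\theta\|_{\rm op}\leq CN^{-4}$. Set
\begin{equation}\label{eq:stage}
P:=\theta\,b\cA,\qquad Q_p:=\theta\,\bigl(W\cS_p+\langle l_p,\cdot\rangle\bigr).
\end{equation}

\begin{proposition}[One stage]\label{prop:stage}
There are numbers $\frac12\leq\ell_-\leq1\leq\ell_+\leq L$ with $\ell_+/\ell_-\leq\kappa$ such that, for every label $p$,
\begin{equation}\label{eq:stage-hessians}
\ell_-I\preceq I+\nabla^2P\preceq\ell_+I,\qquad
\tfrac12I\preceq I+\nabla^2Q_p\preceq\tfrac{L-1}2\,(I+\nabla^2P).
\end{equation}
On $B(a_p,N^{-6})$, both $P$ and $Q_p$ are affine and $\nabla(P+Q_p)=-2a_p$. Moreover, $P\in C^\infty$ and $\nabla P(0)=0$.
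\end{proposition}
\begin{proof}
Only \eqref{eq:stage-hessians} remains to be shown. The $i$th gradient block of either chain has norm at most $2Kq^{i-1}$, so both gradients have norm at most $C\sqrt N$. Both chains are at most $KN$ in absolute value at $0$. The two functions multiplied by $\theta$ in \eqref{eq:stage} thus have gradients bounded by $CN^{3/2}$ and values bounded by $CN^{7/2}$ on $B(0,N^2)$. By the product rule, the differences
$$
\nabla^2P-\theta b\nabla^2\cA,\qquad\nabla^2Q_p-\theta W\nabla^2\cS_p
$$
have operator norm at most $CN^{-1/2}\leq1/2$. In particular, $I+\nabla^2Q_p\succeq\frac12I$.

Let $\kappa\geq4$. By \eqref{eq:chain-hessians}, we may take $\ell_-=1/2$ and $\ell_+=3/2+2KbN\leq L$. Since $N\leq\sqrt{\kappa L}/(120K)$,
$$
\ell_+/\ell_-=3+100KN^2/L\leq3+\kappa/4\leq\kappa.
$$
Since $N\leq L/(120K)$, we also have $3/2+24KN\leq(L-1)/4$ for $L\geq35$. Together with $12N\leq(L-1)b/2$, this gives
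$$
\begin{aligned}
I+\nabla^2Q_p&\preceq\bigl(\tfrac32+24KN\bigr)I+12N\theta\nabla^2\cA\\
&\preceq\tfrac{L-1}2\bigl(\tfrac12I+\theta b\nabla^2\cA\bigr)\preceq\tfrac{L-1}2(I+\nabla^2P).
\end{aligned}
$$

Let $\kappa<4$. Then $P=0$, and we take $\ell_\pm=1$. Now $M\leq2\sqrt L$, so
$$
I+\nabla^2Q_p\preceq\bigl(\tfrac32+48KN^2\bigr)I\preceq\bigl(\tfrac32+\tfrac L{75}\bigr)I\preceq\tfrac{L-1}2I.
$$
\end{proof}

The two restrictions on $N$ in this proof are the two terms of the minimum in \eqref{intro:M}.

\section{Complexity analysis}\label{sec:complexity}

\subsection{Proof outline}
Adding $P+Q_p$ to $\|u\|^2$ moves the minimizer from $0$ to $a_p$, and near $a_p$ the sum is again a translate of $\|u\|^2$. We can therefore repeat the stage there at a scale smaller by $N^{-9}$, in the same space. The mirror function receives a copy of $P$ at every possible target. The conjugate of the regularizer receives a copy of $Q_p$ only along one random branch.

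With high probability, a query uncovers at most one more entry at each end of the current label. Finding the target then takes order $N\log N$ queries and gains only order $\log N$ digits. This is the rate of order $N$ calls per digit.

\subsection{Nested instances}
Let $\lambda:=N^{-9}$. A \emph{word} is a finite or infinite sequence $\omega=(p^1,p^2,\ldots)$ of labels. We write $|\omega|$ for its length and $\omega|s$ for its prefix of length $s$. Its center is
$$
o_\omega:=\sum_{s=1}^{|\omega|}\lambda^{s-1}a_{p^s}.
$$
For a finite word $w$, define the ball and the local coordinate
$$
B_w:=B(o_w,\lambda^{|w|}N^2),\qquad u_w(v):=\lambda^{-|w|}(v-o_w).
$$
In this coordinate, the child $B_{wp}$ is $B(a_p,N^{-7})$. By \eqref{eq:targets}, the children are disjoint, stay away from $o_w$, and lie in the concentric ball of half the radius of $B_w$. Hence, for finite $s\leq|\omega|$,
\begin{equation}\label{eq:outside}
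v\notin B_{\omega|s}\quad\Longrightarrow\quad\|v-o_\omega\|\geq\lambda^sN^2/2.
\end{equation}

Define
\begin{equation}\label{eq:instances}
\begin{aligned}
h(v)&:=\tfrac12\|v\|^2+\sum_{w\text{ finite}}\lambda^{2|w|}P(u_w(v)),\\
\varphi_\omega(v)&:=\tfrac12\|v\|^2+\sum_{0\leq s<|\omega|}\lambda^{2s}Q_{p^{s+1}}(u_{\omega|s}(v)).
\end{aligned}
\end{equation}
The first sum includes the empty word. Words of equal length have disjoint balls, so both series converge uniformly together with their gradients. We set $F(x):=h^*(-x)$ and $T_\omega:=\varphi_\omega^*$.

\begin{lemma}[Admissibility and minimizers]\label{lem:instances}
For every word $\omega$, the pair $(F,T_\omega)$ belongs to $\cC_m(L,\kappa)$, and $v^\star=o_\omega$. The function $F$ is $1/L$-strongly convex with $\nabla F(0)=0$, and both $\nabla F$ and $\nabla T_\omega$ are $2$-Lipschitz. If $\omega$ is finite, then $F$ and $\varphi_\omega$ are $C^\infty$ near $x^\star$ and $v^\star$, respectively, and $L_\star\leq3$.
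\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:global-hessians}
\ell_-I\preceq\nabla^2h\preceq\ell_+I,\qquad\tfrac12I\preceq\nabla^2\varphi_\omega\preceq(L-1)\nabla^2h.
\end{equation}
Convexity survives pointwise limits, so we may truncate both sums in \eqref{eq:instances} to words of length less than some $S$. Fix $v$. The retained words $w$ with $v\in B_w$ are prefixes of one another. By Proposition~\ref{prop:stage}, only the longest can contribute to $h$ a term that is not affine near $v$. This proves the bounds on $\nabla^2h$.

In the same way, at most one term of the sum defining $\varphi_\omega$ is not affine near $v$. If there is none, then $\nabla^2\varphi_\omega=I\preceq2\nabla^2h$. Otherwise, let it belong to the prefix $w$, and put $u=u_w(v)$. By \eqref{eq:stage-hessians},
$$
\tfrac12I\preceq\nabla^2\varphi_\omega(v)\preceq\tfrac{L-1}2\bigl(I+\nabla^2P(u)\bigr).
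$$
If $w$ is the longest retained word whose ball contains $v$, the last bracket equals $\nabla^2h(v)$. If not, $v$ lies in a child of $B_w$, and the bracket equals $I\preceq2\nabla^2h(v)$. This proves \eqref{eq:global-hessians}. Conjugacy gives membership in $\cC_m(L,\kappa)$ and the stated constants. Also $\nabla h(0)=\nabla P(0)=0$, so $\nabla F(0)=0$.

For $s\leq|\omega|$, let $f_s$ be $h+\varphi_\omega$ truncated to words of length less than $s$. We claim that
$$
f_s(v)=\|v-o_{\omega|s}\|^2+\mathrm{const}\qquad\text{on }B_{\omega|s}.
$$
This is clear for $s=0$. Assume it for some $s<|\omega|$, and put $w=\omega|s$, $p=p^{s+1}$, and $u=u_w(v)$. On $B_w$,
$$
f_{s+1}=\lambda^{2s}\bigl(\|u\|^2+P(u)+Q_p(u)\bigr)+\mathrm{const}.
$$
On $B_{wp}$ the bracket is $\|u-a_p\|^2+\mathrm{const}$, which proves the claim.

For infinite $\omega$, let $s\to\infty$ in $\nabla f_s(o_{\omega|s})=0$ to obtain $v^\star=o_\omega$. For finite $\omega$, the only further term near $o_\omega$ is $\lambda^{2|\omega|}P(u_\omega(v))$. Its gradient vanishes at $o_\omega$, so again $v^\star=o_\omega$. Near this point, $h$ is a finite sum of smooth functions and $\nabla^2\varphi_\omega=I$. The inverse function theorem makes $F$ smooth near $x^\star$, and $L_\star=1+\lambda_{\max}(\nabla^2F(x^\star))\leq3$.
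\end{proof}

\subsection{The cost of a stage}
From now on, $\omega$ is an infinite word whose labels are independent and uniform on $E^n$. Fix a deterministic rule that makes adaptive queries $v_1,v_2,\ldots$ to $\varphi_\omega$. Set $t_0:=1$. For $s\geq1$, let $t_s$ be the first index $t$ with $v_t\in B_{\omega|s}$, or $\infty$ if there is none. These times are nondecreasing. The supports in \eqref{eq:instances} show that
\begin{equation}\label{eq:locality}
\varphi_\omega=\varphi_{\omega|s}\quad\text{near every point outside }B_{\omega|s}.
\end{equation}
Thus $t_s$ and the query $v_{t_s}$ depend only on $\omega|s$.

\begin{lemma}[Hitting times]\label{lem:hitting}
With $J:=\lfloor n/3\rfloor$, we have $\Pr(t_s\leq sJ/2)\leq3^{-s}$ for every $s\geq1$.
\end{lemma}
\begin{proof}
Call stage $s+1$ \emph{short} if $t_s<\infty$ and $t_{s+1}<t_s+J$. We show that its conditional probability of being short, given $\omega|s$, is at most $1/36$. Fix $w=\omega|s$ with $t_s<\infty$, and write $p=p^{s+1}$.

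For $1\leq j\leq J$, obtain $Q_p^{(j)}$ from $Q_p$ by replacing $\Psi_{(p_i,p_{i+1})}$ with $(1+\eta)\sigma$ for $j<i<n-j$. This function depends only on the entries $p_i$ with $i\leq j+1$ or $i\geq n-j$. Consider a comparison run that agrees with the true run before time $t_s$ and in which query $t_s+j-1$ is answered by the germ of
\begin{equation}\label{eq:comparison}
\varphi_w+\lambda^{2s}Q_p^{(j)}\circ u_w.
\end{equation}
We extend the query rule arbitrarily to histories on which it is undefined. Let $u^j$ be the local coordinate of query $t_s+j-1$ in this run. It is determined by the earlier answers, so it is independent of $p_i$ for $j<i\leq n-j$.

For any $z\in\R^d$, at most $\eta^{-2}$ vectors $e\in E$ satisfy $\langle z,e\rangle>\eta\|z\|$. Except with probability $Jn/(\eta^2d)\leq1/36$, we therefore have
\begin{equation}\label{eq:good}
\langle u_i^j,p_i\rangle\leq\eta\|u_i^j\|\qquad\text{for all }1\leq j\leq J\text{ and }j<i\leq n-j.
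\end{equation}
Assume \eqref{eq:good}. Lemma~\ref{lem:links}(ii) gives $Q_p=Q_p^{(j)}$ near $u^j$. Since $q^i\geq N^{-2}$, every $u\in B(a_p,N^{-7})$ has $\langle u_i,p_i\rangle>\eta\|u_i\|$ for all $i$. Taking $i=j+1$ shows that the $j$th comparison query lies outside $B_{wp}$. By \eqref{eq:locality}, its answer \eqref{eq:comparison} is the true answer. Induction on $j$ shows that the two runs coincide for these $J$ queries, so the stage is not short.

Whether a stage is short is determined by the labels up to that stage. Any prescribed $i$ stages are thus all short with probability at most $36^{-i}$. If $t_s\leq sJ/2$, at least half of the first $s$ stages are short. This has probability at most $2^s36^{-s/2}=3^{-s}$.
\end{proof}

\subsection{The optimal global rate}
\begin{theorem}[Global and asymptotic lower bound]\label{thm:lower}
There are absolute constants $C$ and $\bar L$ with the following property. Let $L\geq\bar L$, $\kappa\geq1$, and $M=\min\{L,\sqrt{\kappa L}\}$. There exist $m\leq CM^5\log^3M$, a function $F$ on $\R^m$, and a random regularizer $T$, with $(F,T)\in\cC_m(L,\kappa)$ and $x^\star\neq0$, such that every oracle method satisfies
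\begin{equation}\label{eq:lower}
\|x_k-x^\star\|\geq L^{-21}e^{-Ck/M}\|x^\star\|
\end{equation}
simultaneously for all $k\geq0$ with probability at least $1/2$. Moreover, almost surely,
\begin{equation}\label{eq:asymptotic}
\liminf_{k\to\infty}\|x_k-x^\star\|^{1/k}\geq e^{-C/M}.
\end{equation}
\end{theorem}
\begin{proof}
Take $F$ and $T=T_\omega$ from \eqref{eq:instances}. By \eqref{eq:targets}, $0<\|o_\omega\|\leq N^2$. Lemma~\ref{lem:instances} then gives $0<\|x^\star\|\leq LN^2\leq L^3$.

Condition on the seed of the method. Interleave its calls with its outputs: query $2k$ is its $k$th call, and query $2k+1$ is $-\nabla F(x_k)$. Apply Lemma~\ref{lem:hitting} to this sequence. Since $\sum_{s\geq1}3^{-s}=1/2$, the inequality $t_s>sJ/2$ holds for all $s\geq1$ with probability at least $1/2$. By the Borel--Cantelli lemma, it holds almost surely for all large $s$.

Given $k$, put $s:=\lceil(4k+2)/J\rceil\leq4k/J+2$. If $t_s>sJ/2$, then $t_s>2k+1$, so $-\nabla F(x_k)\notin B_{\omega|s}$. Use \eqref{eq:outside}, the $2$-Lipschitz continuity of $\nabla F$, and $J\geq\frac14N\log N$ to obtain
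$$
\|x_k-x^\star\|\geq\lambda^sN^2/4\geq N^{-18}N^{-36k/J}\geq L^{-18}e^{-144k/N}.
$$
With \eqref{eq:parameters} and $\|x^\star\|\leq L^3$, this proves both assertions for each seed. Averaging over the seed finishes the proof.
\end{proof}

By Fubini's theorem, each method has one fixed instance on which \eqref{eq:asymptotic} holds almost surely.

\begin{corollary}[Oracle complexity]\label{cor:complexity}
Let $L\geq\bar L$, $\kappa\geq1$, and $0<\varepsilon\leq(\kappa L)^{-42}$, and let $m$ be as in Theorem~\ref{thm:lower}. Consider the least $k$ for which some oracle method achieves $\|x_k-x^\star\|\leq\varepsilon\|x^\star\|$ with probability at least $2/3$ on every pair in $\cC_m(L,\kappa)$. This number is
$$
\Theta\bigl(\min\{L,\sqrt{\kappa L}\}\log(1/\varepsilon)\bigr).
$$
\end{corollary}
\begin{proof}
Proposition~\ref{prop:upper} with $x_0=0$ gives the upper bound. On the random instance, the success event and the event \eqref{eq:lower} intersect. Hence $Ck/M\geq\log(1/\varepsilon)-21\log L\geq\frac12\log(1/\varepsilon)$.
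\end{proof}

\begin{remark}[The primal--dual energy]\label{rem:energy}
The bounds transfer to the energy used in \cite{CX}. On our instances, $\nabla(F+T)$ is $4$-Lipschitz, $\nabla f$ is $L^2$-Lipschitz, and $\|v^\star\|\leq2\|x^\star\|$. Therefore $\cE(0,0)\leq4L^2\|x^\star\|^2$, while $\cE(y,v)\geq\|y-x^\star\|^2/(2L)$. Thus \eqref{eq:lower} implies $\cE(x_k,v)\geq L^{-46}e^{-2Ck/M}\cE(0,0)$ for every $v$.
\end{remark}

\subsection{The initial phase}
Truncating the random word gives instances that satisfy the local smoothness hypotheses of \cite[Theorem~4.8]{CX}.

\begin{corollary}[Arbitrarily long initial phase]\label{cor:phase}
Keep $L$, $\kappa$, $m$, and $F$ from Theorem~\ref{thm:lower}. For every $k_0$, there is a random regularizer $T$ with $(F,T)\in\cC_m(L,\kappa)$ and $0<\|x^\star\|\leq L^3$ such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item $F$ is $C^\infty$ near $x^\star$, $T^*$ is $C^\infty$ near $v^\star$, and $L_\star\leq3$;
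\item every oracle method satisfies \eqref{eq:lower} for all $k\leq k_0$ with probability at least $1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $T=T_{\omega|S}$ with $S:=\lceil(4k_0+2)/J\rceil$. Lemma~\ref{lem:instances} gives (i). By \eqref{eq:locality}, the times $t_1,\ldots,t_S$ are the same for $\varphi_{\omega|S}$ and $\varphi_\omega$. For $k\leq k_0$, the proof of Theorem~\ref{thm:lower} uses only these times, together with \eqref{eq:outside} and the bounds on the center, which also hold for the finite word.
\end{proof}

Fix $c>0$ and take $L$ so large that $C/M<c/\sqrt3$. Letting $k_0\to\infty$ shows that no method can guarantee
$$
\|x_k-x^\star\|\leq B\,e^{-ck/\sqrt{L_\star}}\|x^\star\|
$$
on locally smooth instances with a constant $B$ that depends only on $F$, $m$, $L$, and $\kappa$.

\section{Acceleration outside a null set}\label{sec:ae}
The function $h$ in \eqref{eq:instances} is smooth away from the Cantor set of centers of infinite words, and the hard dual minimizers lie in this set. We now show that some irregularity of $F$ at the minimizer is necessary for an asymptotic cost of more than order $\sqrt L$ calls per digit.

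\subsection{The adaptive method}
We recall AHNAG \cite[Algorithm~2]{CX}. Write $g(x):=x-\nabla\varphi(-\nabla F(x))$. From a state $(x,y)$, the trial with parameter $\alpha$ and its residual are
\begin{equation}\label{eq:trial}
\begin{gathered}
x'=\frac{x-\alpha^2g(x)+\alpha y}{1+\alpha},\qquad y'=\frac{y+\alpha(x'-g(x'))}{1+\alpha},\\
\cR=f(-\nabla F(x'))-f(-\nabla F(x))+(1+\alpha)D_F(y',x')-D_F(y,x').
\end{gathered}
\end{equation}
The method has parameters $\rho\in(0,1)$, $r>1/\rho$, and $1\leq L_0\leq L_{\max}$, and it starts with $y_0=x_0$. In this section $k$ counts iterations. Iteration $k$ tries $\alpha=L_k^{-1/2}$. If $\cR\leq0$, it accepts the trial and sets $L_{k+1}=\max\{1,\rho L_k\}$. Otherwise it takes a GCG step of size $1/L_k'$, where $L_k'$ is obtained by doubling $L_k$ until the relative-smoothness inequality holds for that step. It then updates $y$ without a further call and sets $L_{k+1}=\min\{rL_k',L_{\max}\}$.

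We use the following results \cite[Proposition~3.2, Lemma~4.1, Theorem~4.2]{CX}. On $\cC_m(L,\kappa)$ with $L_{\max}\geq2L$, the energy $\cE_k:=\cE(y_k,-\nabla F(x_k))$ is nonincreasing, and an accepted trial gives $\cE_{k+1}\leq\cE_k/(1+L_k^{-1/2})$. All curvatures stay at most $L_{\max}$, and $x_k,y_k\to x^\star$ along an infinite trajectory.

\subsection{Acceptance at a point of twice differentiability}
The acceptance argument in \cite{CX} relies on continuity of both Hessians. We replace it by a blow-up at $x^\star$.

\begin{lemma}[Acceptance without Hessian continuity]\label{lem:accept}
Let $(F,T)\in\cC_m(L,\kappa)$ and $L_{\max}\geq2L$, and suppose that $\nabla F$ is differentiable at $x^\star$. For all states in some neighborhood of $(x^\star,x^\star)$, every trial with $\alpha^{-2}\in[2L,L_{\max}]$ has $\cR\leq0$.
\end{lemma}
\begin{proof}
Suppose not. Then there are trials with positive residual and parameters $\alpha_j$ in this range, from states at distances $\epsilon_j\to0$ from $(x^\star,x^\star)$. The residual vanishes at $(x^\star,x^\star)$, so $\epsilon_j>0$. Define
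$$
F_j(x):=\epsilon_j^{-2}D_F(x^\star+\epsilon_jx,x^\star),\qquad
\varphi_j(v):=\epsilon_j^{-2}D_\varphi(v^\star+\epsilon_jv,v^\star).
$$
The rescaled states have norm one. The rescaled trials are the trials \eqref{eq:trial} for $(F_j,\varphi_j)$, and their residuals are the original ones divided by $\epsilon_j^2$. Here the dual value at $-\nabla F_j(x)$ is $D_{F_j}(0,x)+\varphi_j(-\nabla F_j(x))$.

Let $H:=\nabla^2F(x^\star)\succ0$ and $\|x\|_H^2:=x^\top Hx$. Then $F_j\to\frac12\|\cdot\|_H^2$ locally uniformly, together with the gradients. The gradients $\nabla\varphi_j$ vanish at $0$ and have a common Lipschitz constant. Along a subsequence, $\varphi_j$ and its gradient therefore converge locally uniformly to a convex function $\varphi_\infty$ and its gradient. We may also assume that $\alpha_j\to\alpha>0$ and that the rescaled states converge to some $(x,y)\neq(0,0)$. The limiting trial has $\cR\geq0$.

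Put $\psi(x):=\frac12\|x\|_H^2+\varphi_\infty(-Hx)$. The inequality $D_f\leq LD_h$ passes to the limit. Hence, in the inner product given by $H$, the function $\psi$ is $1$-strongly convex with $L$-Lipschitz gradient. This gradient is the limiting map $g$, and $g(0)=0$. Write $g_0=g(x)$, $g_1=g(x')$, and $\xi=y-x'$. By \eqref{eq:trial},
$$
x'-x=\alpha\xi-\alpha^2g_0,\qquad y'-x'=\frac{\xi-\alpha g_1}{1+\alpha}.
$$
The standard inequality for smooth convex functions \cite[Theorem~2.1.5]{Nesterov} now gives
$$
\begin{aligned}
\cR&=\psi(x')-\psi(x)+\frac{\|\xi-\alpha g_1\|_H^2}{2(1+\alpha)}-\frac12\|\xi\|_H^2\\
&\leq\langle g_1,\alpha\xi-\alpha^2g_0\rangle_H-\frac1{2L}\|g_1-g_0\|_H^2-\alpha\langle g_1,\xi\rangle_H+\frac{\alpha^2}2\|g_1\|_H^2\\
&=-\frac{\alpha^2}2\|g_0\|_H^2-\frac12\Bigl(\frac1L-\alpha^2\Bigr)\|g_1-g_0\|_H^2.
\end{aligned}
$$
Since $\cR\geq0$ and $\alpha^2\leq1/(2L)$, we get $g_0=g_1=0$. Then $x=x'=0$, and the update for $x'$ gives $y=0$. This contradicts $(x,y)\neq(0,0)$.
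\end{proof}

\begin{theorem}[Asymptotic acceleration]\label{thm:ae}
Let $(F,T)\in\cC_m(L,\kappa)$, and suppose that $\nabla F$ is differentiable at $x^\star$. Along every infinite trajectory of AHNAG with $L_{\max}\geq\max\{L_0,2rL\}$,
$$
\limsup_{k\to\infty}\cE_k^{1/k}\leq\Bigl(1+\frac1{\sqrt{2rL}}\Bigr)^{-\log r/\log(r/\rho)}.
$$
The first $k$ iterations use at most $1+(2+\log_2(1/\rho))k+\log_2L_{\max}$ oracle calls.
\end{theorem}
\begin{proof}
We combine Lemma~\ref{lem:accept} with the counting argument of \cite[Theorem~4.8]{CX}. The states converge, so eventually every trial with $L_k\geq2L$ is accepted. The curvature then decreases geometrically until $L_{k_1}<2L$ at some index $k_1$.

From then on, a rejected trial has $L_k<2L$. Doubling occurs only below $L$, so $L_k'<2L$ and $rL_k\leq L_{k+1}\leq2rL$. An accepted trial has $\rho L_k\leq L_{k+1}\leq L_k$. Thus $L_k\leq2rL$ for all $k\geq k_1$. If $a$ of the iterations $k_1,\ldots,k-1$ accept their trials, then $r^{k-k_1-a}\rho^a\leq2rL$. Hence
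$$
a\geq\frac{(k-k_1)\log r-\log(2rL)}{\log(r/\rho)},\qquad
\cE_k\leq\Bigl(1+\frac1{\sqrt{2rL}}\Bigr)^{-a}\cE_{k_1},
$$
which proves the rate.

After the initial call, an iteration uses at most two calls plus one for each doubling. If the first $k$ iterations contain $\Delta$ doublings, then $2^\Delta\rho^k\leq L_k\leq L_{\max}$. This gives the bound on the calls.
\end{proof}

By Rademacher's theorem, $\nabla F$ is differentiable outside a Lebesgue-null set. For every admissible regularizer whose minimizer avoids this set, AHNAG with fixed $r$ and $\rho$ asymptotically needs $O(\sqrt L)$ calls per digit, whatever the value of $\kappa$. Theorem~\ref{thm:lower} shows that the worst case over all minimizers is larger by a factor of order $\min\{\sqrt\kappa,\sqrt L\}$, for every method.

\section{Conclusion and future work}\label{sec:conclusion}
For large $L$ and polynomially large dimension, the best global rate under the assumptions of \cite{CX} costs $\Theta(\min\{L,\sqrt{\kappa L}\})$ calls to the conjugate oracle per digit. Complete knowledge of $F$, randomization, and higher derivatives do not change this order. The asymptotic cost falls to $O(\sqrt L)$ when $F$ is twice differentiable at the minimizer. That hypothesis cannot be dropped, and even smoothness near the solution leaves the length of the initial phase unbounded.

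Our function $F$ is built for the lower bound. The results do not decide whether the granular-media and Poisson--Nernst--Planck energies treated in \cite{CX} admit a better global rate. We have also not optimized the dimension, and it is open whether a dimension nearly linear in $M$ suffices. A further question is the optimal length of the initial phase under a prescribed modulus of continuity for $\nabla^2F$.

\begin{thebibliography}{99}
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii, \emph{Entropy-smooth convex optimization cannot be accelerated}, arXiv:2607.27476, 2026.
\bibitem{Bach} F.~Bach, \emph{Duality between subgradient and conditional gradient methods}, SIAM J. Optim., 25 (2015), pp.~115--129.
\bibitem{BLM} K.~Bredies, D.~A. Lorenz, and P.~Maass, \emph{A generalized conditional gradient method and its connection to an iterative shrinkage method}, Comput. Optim. Appl., 42 (2009), pp.~173--193.
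\bibitem{CX} L.~Chen and Z.~Xu, \emph{Acceleration of generalized conditional gradient methods}, arXiv:2610.25473, 2026.
\bibitem{DTdB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte, \emph{Optimal complexity and certification of Bregman first-order methods}, Math. Program., 194 (2022), pp.~41--83.
\bibitem{HRX} F.~Hanzely, P.~Richt\'arik, and L.~Xiao, \emph{Accelerated Bregman proximal gradient methods for relatively smooth convex optimization}, Comput. Optim. Appl., 79 (2021), pp.~405--440.
\bibitem{LFN} H.~Lu, R.~M. Freund, and Y.~Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim., 28 (2018), pp.~333--354.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.
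\bibitem{Scieur} D.~Scieur, \emph{ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization}, arXiv:2609.38741, 2026.
\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Lower bound for randomized first order convex optimization}, arXiv:1709.03594, 2017.
\bibitem{XC} Z.~Xu and L.~Chen, \emph{Adaptive accelerated mirror descent in primal and dual spaces}, arXiv:2606.02787, 2026.
\end{thebibliography}
\end{document}
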